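# ESTIMATION OF LOCATION WITH CANTOR DISTRIBUTED ERRORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When one real quantity is measured several times, with errors of known distribution and with squared error as the loss, the estimator of Pitman [15] is the best of those that commute with translations. Its admissibility has been studied for two of the three pure types of error distribution. Blackwell [2] proved it for errors confined to finitely many integers. Stein [19] proved it for errors with a density, under a moment condition, and Brown [5] treated general loss functions. Perng [14] and Fox [11] showed that some moment condition is needed. Blackwell also gave a discrete example in which Pitman's estimator is inadmissible. James and Stein [13], in locating the boundary between two and three location parameters, observed that this example is really a problem with four location parameters and a loss of rank one. Their conjectures about such problems were taken up by Portnoy [16] and Berger [1].

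Their observation suggests a question about the third type. If the errors are continuous but singular, as with the Cantor distribution, how many parameters are concealed in the one, and is Pitman's estimator admissible? The question does not seem to have been asked, and the results just mentioned do not decide it.

The answer turns out to be arithmetical. Let the errors be distributed as $\sum_{j\ge0}\epsilon_j\lambda^j$, where the $\epsilon_j$ are independent and equally likely to be 0 or 1, and $0<\lambda\le 1/3$. We shall show that, *for any sample of two or more observations, Pitman's estimator is admissible if and only if one of the numbers*

$$\frac1\lambda,\qquad \frac1\lambda+\lambda,\qquad \frac1\lambda-\lambda$$

*is an integer.* Thus it is admissible for $\lambda=1/3$, $1/4$ and $2-\sqrt3$, and inadmissible for $\lambda=3/10$, $2/7$ and $1/\pi$. As in Blackwell's example, a Borel estimator can achieve a strict improvement only on a set of Lebesgue measure zero. This set can be made to contain any given countable set.

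In section 2 we state a more general criterion, for errors with $k$ possible digits and $\lambda\le 1/(2k-1)$. It compares a height of $\lambda$ with the entropy that the sample leaves in a digit. For two or more observations it is necessary and sufficient whenever $\lambda$ is rational, transcendental, or sufficiently small. In section 3 the problem is reduced to one about Bayes risks on a countable group, by the method of Blyth [3] and Stein [18]. Admissibility is proved in section 4 and inadmissibility in section 5. In section 6 we prove inadmissibility for a single observation when $\lambda$ is transcendental. Section 7 lists some open questions.

The argument is guided by the relation between admissibility and recurrence found by Brown [6] and Eaton [9]. That an ancillary statistic can raise the dimension of a scalar problem is the point of Brown's ancillarity paradox [7]. We also use the averaging argument of Coulhon and Saloff-Coste [8] and the separation argument of Garsia [12]. For the role of Mahler measure in counting sums of powers of $\lambda$, see Breuillard and Varjú [4]. The result itself resembles the theorem of Salem and Zygmund on Cantor sets of uniqueness (see [17]), although the exceptional ratios are different.

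## 2. Pitman's estimator for a sample from a Cantor distribution

Throughout the paper we fix an integer $k\ge2$, a distribution giving positive probability to each of the digits $0,\dots,k-1$, and a ratio $0<\lambda\le1/(2k-1)$. We write $\beta=1/\lambda$. Let

$$Z=\sum_{j=0}^\infty\epsilon_j\lambda^j, \tag{1}$$

where the $\epsilon_j$ are independent digits. Thus $Z$ has the stationary distribution of a first order autoregression whose innovations are digits. Its possible values form a Cantor set $\mathcal K$, and each point of $\mathcal K$ has just one sequence of digits. We observe $X_i=\theta+Z_i$ for $i=1,\dots,n$, where $Z_1=Z,Z_2,\dots,Z_n$ are independent copies of (1). The real parameter $\theta$ is to be estimated, with squared error loss, by a Borel function of the observations.

LEMMA 2.1. (a) *A real number has at most two expansions $\sum d_j\lambda^j$ with integers $|d_j|\le k-1$. If it has two, each is eventually constant.*

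(b) *For each fixed real $s$, with probability one either $Z+s\notin\mathcal K$ or the digits of $Z+s$ and $Z$ differ in only finitely many places.*

PROOF. Suppose two expansions first differ at place $j$. This place contributes at least $\lambda^j$ to their difference, and the later places at most $(2k-2)\lambda^j/(\beta-1)\le\lambda^j$. Hence the later digits all equal $k-1$ in one expansion and $1-k$ in the other. Three expansions cannot be related pairwise in this way, which proves (a).

If $Z+s\in\mathcal K$, the differences of digits form an expansion $(d_j)$ of $s$. Each nonzero $d_j$ excludes one of the values $0$, $k-1$ for $\epsilon_j$. A given expansion with infinitely many nonzero terms therefore occurs with probability zero, and (b) follows from (a). ∎

Let $Y_j$ be the vector of differences between the $j$th digits of $Z_2,\dots,Z_n$ and the digit $\epsilon_j$, and let $Y=(Y_0,Y_1,\dots)$. For $n=1$ we take $Y$ to be constant. By lemma 2.1 (a), observing the sample is almost surely the same as observing $X=X_1$ and $Y$. The pairs $(\epsilon_j,Y_j)$ are independent and identically distributed. Pitman's estimator and its error are

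$$\varphi_0=X-E(Z|Y),\qquad W=\varphi_0-\theta=\sum_j\lambda^j\,[\epsilon_j-E(\epsilon_j|Y_j)]. \tag{2}$$

Two numbers enter the criterion. If $\nu(\cdot|Y_j)$ denotes the conditional distribution of $\epsilon_j$, the first is the conditional entropy

$$h_n=-E\log\nu(\epsilon_0|Y_0). \tag{3}$$

It is positive, at most $\log k$, and nonincreasing in $n$. It tends to zero, since $Y_j$ determines $\epsilon_j$ whenever both $0$ and $k-1$ occur in place $j$.

The second is a height of $\lambda$. If $\lambda$ is transcendental we put $Q=\infty$. Otherwise let $f(x)=cx^d+\dots+c_0$, with $c>0$, be its primitive minimal polynomial over the integers, let $\lambda_1=\lambda,\lambda_2,\dots,\lambda_d$ be the roots, and put

$$M=c\prod_{v=1}^d\max(\beta,|\lambda_v|),\qquad Q=\lambda^2M. \tag{4}$$

The number $M$ is the Mahler measure of $f(\beta x)$. From (4),

$$\begin{aligned}&Q=\text{the numerator of }\lambda&&\text{if }d=1,\\ &Q=\max(c,|c_0|)&&\text{if }d=2,\\ &Q\ge\beta&&\text{if }d\ge3.\end{aligned} \tag{5}$$

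THEOREM 2.1. *Let $n\ge2$. If $\log Q\le h_n$, Pitman's estimator is admissible. If $\log Q>h_n$, it is inadmissible, provided that $\lambda$ is rational, or $\lambda$ is transcendental, or*

$$\frac1{\log Q}+\frac1{\log\beta}<\frac1{h_n}. \tag{6}$$

The proviso disappears when $\lambda$ is small. Let $q$ be the least integer greater than $e^{h_n}$, so that $q\le k+1\le\beta$. By (5), the inequality $\log Q>h_n$ implies $Q\ge q$. This gives the following result.

COROLLARY 2.1. *If $n\ge2$ and $1/\log\beta<1/h_n-1/\log q$, then Pitman's estimator is admissible if and only if $\log Q\le h_n$.*

If $h_n\le\frac12\log2$, then $q=2$, the condition on $\beta$ holds automatically, and the criterion becomes $Q=1$. By (5) this means that $\beta$ is an integer or that $f(x)=x^2+bx\pm1$. For two equally likely digits $h_n=2^{1-n}\log2$. We therefore obtain the result stated in the introduction.

COROLLARY 2.2. *Let $n\ge2$ and $h_n\le\frac12\log2$. (This holds for all $n\ge2$ with two equally likely digits, and for all large $n$ in general.) Then Pitman's estimator is admissible if and only if $\beta$, $\beta+\lambda$ or $\beta-\lambda$ is an integer.*

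For a single observation our result is less complete.

THEOREM 2.2. *Let $n=1$. Pitman's estimator $X-EZ$ is admissible if $\log Q<h_1$, and inadmissible if $\lambda$ is transcendental.*

The answer can change with the sample size. With four equally likely digits,

$$h_2=\frac{4\log4+6\log3+4\log2}{16}\approx0.93,\qquad h_3=\frac{4\log4+18\log3+24\log2}{64}\approx0.66,$$

and $\log2$ lies between these values. For $\lambda=2/15$, Pitman's estimator is thus admissible with one or two observations and inadmissible with three or more.

The inequality $\log Q\le h_n$ can also be written as $(\log M-h_n)/\log\beta\le2$. The left side plays the part of the number of concealed parameters, and the critical value is again two.

## 3. Reduction to Bayes risks on a countable group

Let $G=\mathbb Z[\lambda]$, and let $G_N$ be the additive group generated by $1,\lambda,\dots,\lambda^{N-1}$. Let $P_\theta$ be the distribution of $(\theta+Z,Y)$. Replacing $\varphi_0$ by $\varphi_0-\gamma(X,Y)$ lowers the risk at $\theta$ by

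$$\Delta_\theta(\gamma)=E\,[2W\gamma(\theta+Z,Y)-\gamma^2(\theta+Z,Y)]. \tag{7}$$

Truncating $\gamma$ at $\pm\sup|W|$ does not decrease (7), so only bounded $\gamma$ need be considered.

For a finite measure $\pi$ on $G$, put $P_\pi=\sum\pi(\theta)P_\theta$, and let $\eta(X,Y)$ be the posterior mean of $W$ under the prior $\pi$. The amount by which $\varphi_0$ fails to be a Bayes estimator is

$$B(\pi)=\sup_\gamma\sum_\theta\pi(\theta)\Delta_\theta(\gamma)=\int\eta^2\,dP_\pi. \tag{8}$$

The first expression shows that $B$ is subadditive and positively homogeneous.

LEMMA 3.1. *Pitman's estimator is inadmissible if and only if there is a $b>0$ such that*

$$B(\pi)\ge b\,\pi(0)\qquad\text{for all finite measures }\pi\text{ on }G. \tag{9}$$

PROOF. If there is a better estimator, we may translate it so that it is strictly better at $0$. Then (9) holds with $b=\Delta_0(\gamma)$.

Conversely, assume (9). Fix a probability measure $\pi_*$ charging every point of $G$, and let $\mu=P_{\pi_*}$. The functions with $|\gamma|\le\sup|W|$ form a convex, weakly compact subset of $L^2(\mu)$. On this set each $\Delta_\theta$, for $\theta\in G$, is concave and norm continuous, hence weakly upper semicontinuous. By the minimax theorem [10], a maximum over a compact convex set commutes with an infimum over a convex set when the function is concave and upper semicontinuous in the first variable and affine in the second. Letting $\pi$ range over the probability measures on $G$ with finite support, we get

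$$\max_\gamma\inf_\pi\Big[\sum\pi(\theta)\Delta_\theta(\gamma)-b\pi(0)\Big]=\inf_\pi\,[B(\pi)-b\pi(0)]\ge0.$$

Thus some $\gamma$ has $\Delta_0(\gamma)\ge b$ and $\Delta_\theta(\gamma)\ge0$ for all $\theta\in G$. Choose a Borel version that vanishes when $x\notin G+\mathcal K$. For $\theta\notin G$, lemma 2.1 (b) shows that $\theta+Z\notin G+\mathcal K$ almost surely, so that $\Delta_\theta(\gamma)=0$. ∎

By concavity, a convex combination of translates of this $\gamma$ gives a strict improvement on any prescribed countable set. On the other hand, since $Z$ is bounded, the prior density $e^{-|\theta|/R}$ gives $\eta=O(1/R)$ uniformly. Hence $\int\Delta_\theta(\gamma)e^{-|\theta|/R}d\theta\le O(1/R)$, and a better estimator must have $\Delta_\theta=0$ almost everywhere.

From now on $C$ denotes constants that may depend on $\lambda$, $n$ and the distribution of the digits, but not on $\pi$, $j$ or $N$. We write $h=h_n$ and

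$$L_N=\prod_{j<N}\nu(\epsilon_j|Y_j)^{-1}, \tag{10}$$

which we regard as a function of $(Z,Y)$. Finally, let $\mathcal K^*$ be the set of $z\in\mathcal K$ such that every point of $(z+G)\cap\mathcal K$ differs from $z$ in only finitely many digits. By lemma 2.1 (b), $Z\in\mathcal K^*$ almost surely.

## 4. Admissibility of Pitman's estimator for ratios of small height

We prove the assertions of admissibility in theorems 2.1 and 2.2. Here $\lambda$ is algebraic. For $t\in G$ let $t_1,\dots,t_d$ be its images under the embeddings $\lambda\mapsto\lambda_v$. For $N\ge d$ define a norm and a prior by

$$\|t\|_N=\max_v\frac{|t_v|}{\max(\beta,|\lambda_v|)^N},\qquad \pi_N(t)=e^{-\|t\|_N}\quad(t\in G_N), \tag{11}$$

with $\pi_N=0$ outside $G_N$. Observe that $\|\lambda^j\|_N\le\beta^{j-N}$ for $j<N$.

We first bound the total mass. Since $c\lambda^j\in G_j$ for $j\ge d$, the group $G_N$ consists of at most $c^N$ cosets of $G_d$. The embeddings make $G_d$ a lattice in a real space of dimension $d$. For $r\ge1$, each coset therefore has at most $Cr^d\prod_v\max(\beta,|\lambda_v|)^N$ points of norm at most $r$. It follows that $\pi_N(G)\le CM^N$.

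Next we bound $\eta$. For $j<N$, condition on $X$, $Y$ and all digits of $Z$ except $\epsilon_j$. Then $s=\theta+\epsilon_j\lambda^j\in G_N$ is known, and the posterior probability that $\epsilon_j=i$ is proportional to $\nu(i|Y_j)\pi_N(s-i\lambda^j)$. The logarithm of the second factor varies with $i$ by at most $k\beta^{j-N}$. Averaging over the other digits gives

$$|E(\epsilon_j|X,Y)-E(\epsilon_j|Y_j)|\le C\beta^{j-N}.$$

The terms of (2) with $j\ge N$ add up to at most $C\lambda^N$ in absolute value. Hence $|\eta|\le CN\lambda^N$, and by (8)

$$B(\pi_N)\le CN^2Q^N. \tag{12}$$

This bound does not tend to zero. Its use lies in the fact that $\pi_N$ offers many other explanations of a sample drawn under $\theta=0$. Precisely,

$$P_{\pi_N}\ge e^{-1}L_N\,P_0 \tag{13}$$

as measures. To see this, for a word $w$ of $N$ digits put $\nu(w|y)=\prod_{j<N}\nu(w_j|y_j)$. Let $P^w$ be the distribution of $(Z,Y)$ after the first $N$ digits of $Z$ have been replaced by $w$, with $Y$ left unchanged. Then $P_0=\sum_{w'}\nu(w'|y)P^{w'}$. Translation by $t=\sum_{j<N}(w_j-w'_j)\lambda^j$ carries $P^{w'}$ to $P^w$. For fixed $w'$ these points $t$ are distinct and have $\|t\|_N\le1$. Therefore

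$$P_{\pi_N}\ge e^{-1}\sum_{w'}\nu(w'|y)\sum_wP^w=e^{-1}\sum_wP^w\ge e^{-1}L_NP_0.$$

Now take $\alpha>0$ and an integer $R\ge d$, and let

$$\pi'=\alpha\sum_{N=d}^RN^{-4}Q^{-N}\pi_N,\qquad \Lambda=\frac\alpha e\sum_{N=d}^RN^{-4}Q^{-N}L_N.$$

By (12) and (13), $B(\pi')\le C\alpha$ and $P_{\pi'}\ge\Lambda P_0$. For bounded $\gamma$,

$$\sum\pi'(\theta)\Delta_\theta(\gamma)=2\sum\pi'(\theta)\Delta_\theta(\gamma/2)-\frac12\int\gamma^2dP_{\pi'}\le2B(\pi')-\frac12\int\Lambda\gamma^2dP_0.$$

Let $\delta_0$ be the unit mass at $0$. Adding $\Delta_0(\gamma)$ and completing the square, we find

$$B(\delta_0+\pi')\le2C\alpha+E\,\frac{W^2}{1+\Lambda/2}. \tag{14}$$

The sequence $\log L_N$ is a random walk with bounded steps of mean $h$. If $\log Q<h$, the strong law shows that $\Lambda\to\infty$ almost surely as $R\to\infty$. If $\log Q=h$ and $n\ge2$, the law of the iterated logarithm gives the same conclusion, because the steps take both zero and positive values and so have positive variance. In either case the last term of (14) tends to zero. Since $\alpha$ is arbitrary, (9) fails, and Pitman's estimator is admissible.

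## 5. Inadmissibility of Pitman's estimator for two or more observations

Let $n\ge2$. To complete the proof of theorem 2.1 we shall establish (9). The idea is that a small value of $B(\pi)$ forces $P_\pi$ to be nearly invariant under many translations.

The measure $\mu$ of section 3 is equivalent to its translates by elements of $G$, acting on the coordinate $x$. For a finite measure $P\ll\mu$ write $\sqrt P=(dP/d\mu)^{1/2}\in L^2(\mu)$. Translation by $t\in G$, followed by multiplication by the square root of the Radon–Nikodym derivative, defines a unitary operator $U_t$. We have $U_sU_t=U_{s+t}$, and $U_t\sqrt P$ is the square root of the translate of $P$. Fix a finite measure $\pi$ on $G$, and put $F=\sqrt{P_\pi}$ and $B=B(\pi)$.

LEMMA 5.1. *For every $j\ge0$,*

$$\|F-U_{\lambda^j}F\|\le C\beta^j\sqrt B. \tag{15}$$

PROOF. Write $E_\pi$ for integration over the errors and over $\theta$ with weights $\pi$. By (8) and the Schwarz inequality,

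$$|E_\pi W\gamma(X,Y)|\le\sqrt B\,\Big(\int\gamma^2dP_\pi\Big)^{1/2}. \tag{16}$$

Let $\tilde X=X-\epsilon_j\lambda^j$, let $\tilde Y$ be $Y$ with $Y_j$ omitted, and let $\tilde W$ be the sum in (2) with its $j$th term omitted. These are independent of $(\epsilon_j,Y_j)$. Let $P$ be the measure induced by $(\tilde X,\tilde Y)$, and $P^+$ its translate by $\lambda^j$.

Two values of $Y_j$ will be used, both of positive probability. If all its coordinates equal $k-1$, then $\epsilon_j=0$. Take $\gamma$ in (16) to be the indicator of this event times a bounded function $g(X,\tilde Y)$. This gives

$$|E_\pi\tilde Wg(\tilde X,\tilde Y)|\le C\sqrt B\,\Big(\int g^2dP\Big)^{1/2}. \tag{17}$$

If all coordinates of $Y_j$ equal $k-2$, then $\epsilon_j$ is 0 or 1, with conditional probabilities $1-a$ and $a$, where $0<a<1$. Take $\gamma$ to be the indicator of this event times $g(X,\tilde Y)$. Then $E_\pi W\gamma$ is the probability of the event multiplied by

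$$E_\pi\tilde W\,[(1-a)g(\tilde X,\tilde Y)+ag(\tilde X+\lambda^j,\tilde Y)]+\lambda^ja(1-a)\int g\,d(P^+-P).$$

We bound the whole expression by (16), and its first term by (17) applied to $g$ and to its translate. The result is

$$\Big|\int g\,d(P^+-P)\Big|\le C\beta^j\sqrt B\,\Big(\int g^2d(P^++P)\Big)^{1/2}.$$

Choose $g=d(P^+-P)/d(P^++P)$ and use $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)$. It follows that the Hellinger distance between $P$ and $P^+$ is at most $C\beta^j\sqrt B$. Adjoining an independent pair $(\epsilon_j,Y_j)$ turns these measures into $P_\pi$ and its translate by $\lambda^j$. A Markov kernel does not increase Hellinger distance, so (15) follows. ∎

Now let

$$S_N=\Big\{\sum_{j<N}a_j\lambda^j:\ a_j\in\mathbb Z,\ 0\le a_j\le\beta^{N-j}\Big\},$$

with $S_0=\{0\}$. By (15) and the triangle inequality,

$$\|F-U_{\pm t}F\|\le CN\beta^N\sqrt B\qquad(t\in S_N). \tag{18}$$

If $\lambda$ is transcendental, $S_N$ has at least $\beta^{N(N+1)/2}$ points. In the algebraic case we have the following estimates.

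LEMMA 5.2. *If $\lambda$ is algebraic and $N>d$, then $|S_N|\ge C^{-1}N^{-d}M^N$. Distinct points of $S_N$ are at least $N^{-d}(\beta Q)^{-N}$ apart.*

PROOF. Let $T$ be the $N\times(N-d)$ matrix of multiplication by $f$ on polynomials of degree less than $N-d$. Let $\tilde T$ be the corresponding matrix for $f(\beta x)$, so that $\tilde T_{ji}=\beta^{j-i}T_{ji}$.

The distance from a column of $\tilde T$ to the span of the preceding columns is the Euclidean norm of the coefficients of $f(\beta x)r(x)$, for some monic real polynomial $r$. This norm is the quadratic mean of the modulus on the unit circle. It is at least the geometric mean, which by Jensen's formula is at least $M$. Hence $\det\tilde T'\tilde T\ge M^{2(N-d)}$. By the Cauchy–Binet formula, some set $J$ of $N-d$ rows has

$$|\det\tilde T_J|\ge N^{-d}M^{N-d}. \tag{19}$$

By Gauss's lemma, the coefficient vectors representing a given point of $S_N$ have the form $a+Tr$, with $a$ fixed and $r$ an integer vector. The unit cubes based at these vectors $r$ are disjoint. They are mapped by $T_J$ into a box with sides $\beta^{N-j}+C$, for $j\in J$. Since $\prod_{i\ge1}(1+C\beta^{-i})$ converges, the number of representations is at most

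$$C\,\frac{\prod_{j\in J}\beta^{N-j}}{|\det T_J|}=C\,\frac{\prod_{i<N-d}\beta^{N-i}}{|\det\tilde T_J|}.$$

There are at least $\prod_{j<N}\beta^{N-j}$ coefficient vectors in all, so (19) proves the first assertion.

A nonzero difference of points of $S_N$ is $r(\lambda)$, where $r$ has degree less than $N$ and integer coefficients $|r_j|\le\beta^{N-j}$. The resultant of $f$ and $r$ is a nonzero integer, so $c^N\prod_v|r(\lambda_v)|\ge1$. Also $|r(\lambda_v)|\le N\max(\beta,|\lambda_v|)^N$. Using this for $v\ge2$ gives $|r(\lambda)|\ge N^{-d}(M/\beta)^{-N}$, and $M/\beta=\beta Q$. ∎

Put $\tau=1$ if $\lambda$ is rational or transcendental, and $\tau=1+\log Q/\log\beta$ otherwise. The hypothesis for inadmissibility in theorem 2.1 says exactly that $\tau h<\log Q$.

LEMMA 5.3. *There are integers $m_N=\tau N+o(N)$ such that, for every $x$, distinct points of $(x-S_N)\cap\mathcal K^*$ differ somewhere in their first $m_N$ digits.*

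PROOF. Points sharing their first $m$ digits are within $2k\lambda^m$ of each other. For irrational algebraic $\lambda$ the assertion therefore follows from lemma 5.2.

In the other cases take $m_N=N$. Suppose two distinct points share their first $N$ digits. By the definition of $\mathcal K^*$, their difference is a finite sum $\sum_{j=N}^ld_j\lambda^j$ with $0<|d_l|<k$. It also belongs to $G_N$. Thus $\lambda$ is a root of an integer polynomial with leading coefficient $d_l$. This is impossible for transcendental $\lambda$. It is impossible for rational $\lambda$ because the denominator, which is at least $\beta>k$, would divide $d_l$. ∎

Choose $h'>h$ with $\tau h'<\log Q$. By the strong law there is a constant $C_1$ for which the set

$$\mathcal T=\{(z,y):\ z\in\mathcal K^*,\ L_m(z,y)\le C_1e^{mh'}\text{ for all }m\}$$

has $P_0(\mathcal T)\ge1/2$. Let $F_0=1_{\mathcal T}\sqrt{P_0}$. Since $P_\pi\ge\pi(0)P_0$,

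$$\langle F,F_0\rangle\ge\tfrac12\sqrt{\pi(0)}. \tag{20}$$

For fixed $(x,y)$, consider the points $t\in S_N$ with $(x-t,y)\in\mathcal T$. By lemma 5.3 the numbers $x-t$ begin with distinct words of length $m_N$. Each of these words has conditional probability at least $C_1^{-1}e^{-m_Nh'}$ given $y$. Hence at most $C_1e^{m_Nh'}$ of the functions $U_tF_0$, for $t\in S_N$, are nonzero at any point. If $A_N=|S_N|^{-1}\sum_{t\in S_N}U_t$, the Schwarz inequality gives

$$\|A_NF_0\|^2\le\frac{C_1e^{m_Nh'}}{|S_N|}.$$

Now use the lower bounds on $|S_N|$, the identity $M=\beta^2Q$ in the algebraic case, and $\tau h'<\log Q$. For some $\rho<1$,

$$\|A_NF_0\|\le C\rho^N\beta^{-N}. \tag{21}$$

The operators $A_N$ commute, $A_0=I$, and

$$A_N-A_{N+1}=(I-A_{N+1})A_N-(I-A_N)A_{N+1}.$$

By (21), $A_NF_0\to0$. Moving the factors $I-A_N$ and $I-A_{N+1}$ onto $F$, and applying (18) and (21), we obtain

$$\langle F,F_0\rangle=\sum_{N=0}^\infty\langle F,(A_N-A_{N+1})F_0\rangle\le C\sqrt B\,\sum_{N=0}^\infty(N+1)\rho^N.$$

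Together with (20) this proves (9), and theorem 2.1 follows.

## 6. Inadmissibility for a single observation when the ratio is transcendental

Let $n=1$ and let $\lambda$ be transcendental. There is now no ancillary statistic with which to isolate a digit, and we replace lemma 5.1 by a dispersive estimate.

For small real $\omega$ define

$$\psi(\omega)=\frac{E\,(\epsilon_0-E\epsilon_0)e^{i\omega\epsilon_0}}{E\,e^{i\omega\epsilon_0}}.$$

Let $0\le\chi\le1$ be smooth, equal to 1 near 0, and supported in a sufficiently small interval. We claim that there are a sign $\sigma$ and an integer $r\ge2$ such that $\sigma\operatorname{Re}\psi\le0$ on the support of $\chi$ and

$$\sup_x\Big|\int\chi(\omega)e^{\sigma t\psi(\omega)-ix\omega}d\omega\Big|\le C(1+t)^{-1/r}\qquad(t\ge0). \tag{22}$$

The function $\operatorname{Re}\psi$ is even and analytic. If it is not identically zero, then $\sigma\operatorname{Re}\psi\le-|\omega|^r/C$ for suitable $\sigma$ and $r$, and (22) is immediate. If it is identically zero, we use the fact that $\psi$ is not linear, since a digit is not normally distributed. Then $\psi^{(r)}(0)\ne0$ for some $r\ge2$, and (22) follows from van der Corput's lemma ([20], chapter VIII). That lemma bounds $|\int\chi e^{i\phi}|$ by a constant times $t^{-1/r}$ whenever $r\ge2$ and the real phase has $|\phi^{(r)}|\ge t$ on an interval supporting $\chi$.

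Put $p=3r+1$. Each $\theta\in G$ is uniquely a polynomial $\sum\theta_j\lambda^j$ with integer coefficients. If $x=\theta+z$ with $z\in\mathcal K^*$ having digits $z_j$, then the integers $\theta_j+z_j$ depend only on $x$. This follows from the definition of $\mathcal K^*$ and the transcendence of $\lambda$. We may therefore restrict $\gamma$ in (8) to functions of the first $p$ of these integers.

Let $\bar\pi$ be the measure on $\mathbb Z^p$ induced by $(\theta_0,\dots,\theta_{p-1})$, so that $\bar\pi(0)\ge\pi(0)$. Let $u_0$ be the distribution of $(\epsilon_0,\dots,\epsilon_{p-1})$, and let $v_0(w)=u_0(w)\sum_{j<p}\lambda^j(w_j-E\epsilon_0)$. The later terms of $W$ are centered and independent of these coordinates, so

$$B(\pi)\ge\sum_{\mathbb Z^p}\frac{(v_0*\bar\pi)^2}{u_0*\bar\pi},$$

where $0/0=0$.

Choose a probability distribution $\kappa$ on $\mathbb Z^p$ whose characteristic function is supported, modulo $2\pi$, where $\prod\chi(\omega_j)=1$. A product of narrow triangular characteristic functions will do. Put $u=\kappa*u_0*\bar\pi$ and $v=\kappa*v_0*\bar\pi$. The Schwarz inequality gives $\sum v^2/u\le B(\pi)$, and then Hölder's inequality gives

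$$\|v\|_{3/2}\le B(\pi)^{1/2}\,\|u\|_3^{1/2}. \tag{23}$$

The Fourier transforms satisfy $\hat v=\hat u\sum_{j<p}\lambda^j\psi(\omega_j)$. Let $H_t$ be the operator that multiplies Fourier transforms by $\prod_{j<p}\chi(\omega_j)e^{\sigma t\lambda^j\psi(\omega_j)}$. Its norm on $\ell^2$ is at most 1. By (22), its norm from $\ell^1$ to $\ell^\infty$ is at most $C(1+t)^{-p/r}$. By the Riesz–Thorin theorem, its norm from $\ell^{3/2}$ to $\ell^3$ is at most $C(1+t)^{-p/(3r)}$, which is integrable in $t$.

We have $H_0u=u$, $H_tu\to0$ as $t\to\infty$, and $dH_tu/dt=\sigma H_tv$. Thus $u=-\sigma\int_0^\infty H_tv\,dt$, and $\|u\|_3\le C\|v\|_{3/2}$. With (23) this yields

$$CB(\pi)\ge\|u\|_3\ge\pi(0)\,\|\kappa*u_0\|_3.$$

This is (9), and the proof of theorem 2.2 is complete.

## 7. Some unsolved problems

(i) For which algebraic $\lambda$ is a single observation admissible? Theorem 2.2 leaves open all algebraic ratios with $\log Q\ge h_1$, including $\lambda=3/10$ with two equally likely digits.

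(ii) What is the exact boundary for irrational algebraic $\lambda$ when $\log Q>h_n$ but (6) fails? We do not expect the same criterion to hold throughout. For a cubic unit with complex conjugates, the prior (11) is nearly flat over about $2N$ digits rather than $N$.

(iii) What happens with two equally likely digits when $1/3<\lambda<1$? The differences of the observations need no longer determine the differences of the digits. Pitman's estimator is admissible whenever (1) has a density, by [19], but we have no criterion in the singular cases.

(iv) How much can the risk be lowered at one point without being raised elsewhere? Our better estimators come from the minimax theorem, and we have no explicit formula for one when $\lambda$ is rational.
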